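# The Value of Silence in Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ clients hold arbitrary vectors in the unit ball of $\mathbb R^d$ and send simultaneous messages of total expected length at most $c$. The known minimax mean squared error for their mean, $\Theta(\min(1,d/c))$, is attained by leaving most clients silent at no charge. We ask what happens when silence may depend on the data and the server sees who spoke.

Let each client share with the server a seed taking at most $R$ values, and put $K=\min(n/c,R/d)$. For a universal $t>0$, all $n\ge 1/t$ and all $c\le ndt$, the minimax error is

$$\Theta\Big(\min\Big(1,\ \frac1c+\frac{d}{c\log(2+K)}\Big)\Big).$$

It is asymptotic to $1/\big(c(1-(2+K)^{-2/d})\big)$ whenever $d,K\to\infty$ and this expression tends to zero. The rate $d/c$ can therefore be beaten by an unbounded factor. It is restored if participation is independent of the data, if messages are anonymous, or if seeds have at most $\log_2 d$ bits.

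## Field

This paper concerns the communication cost of distributed mean estimation on worst-case data.

## Background

Suresh, Kumar, McMahan and Yu state that the minimax mean squared error (MSE) with $c$ bits is $\Theta(\min(1,d/c))$. See Theorem 1 of US Patent 11,196,800, and their paper *Distributed mean estimation with limited communication*, ICML 2017. We cite the patent as SKMY.

Their upper bound samples clients and charges nothing for those that do not transmit (SKMY, Lemma 8). Their lower bound is imported from a model in which a client pays for everything the server learns from it (SKMY, Lemma 9). The two accountings agree when clients are sampled blindly. Their model, however, does not say that sampling must be blind.

## Summary

A client that speaks only when its vector is unusually well aligned with a shared random direction can convey about $\log(n/c)$ nats for the price of one bit. We show that this is the best use of silence, and we determine how much shared randomness it needs.

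## Detailed Description

## 1. Introduction

### 1.1 Discussion of Earlier Work

The lower bound used by SKMY is due to Zhang, Duchi, Jordan and Wainwright (*Information-theoretic lower bounds for distributed statistical estimation with communication constraints*, NIPS 2013). Later work retains the $d/c$ law. For example, Chen, Kairouz and Özgür (*Breaking the communication-privacy-accuracy trilemma*, arXiv:2007.11707) obtain order $d/(nb)$ when every client sends $b\le d$ bits. Chen, Horváth and Richtárik (*Optimal client sampling for federated learning*, TMLR 2022) let participation depend on the norm, which changes nothing on unit vectors.

That silence carries information is an old idea. See Rago, Willett and Bar-Shalom (*Censoring sensors*, IEEE Trans. Aerospace and Electronic Systems, 1996) for detection, and Dhulipala, Fragouli and Orlitsky (*Silence-based communication*, IEEE Trans. Information Theory, 2010) for computing functions. Hadar and Shayevitz (*Distributed estimation of Gaussian correlations*, IEEE Trans. Information Theory, 2019) send the index of an extreme sample, and pay for that index. We know of no earlier minimax analysis of silence for worst-case vectors, or of its dependence on the seed.

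Our proofs borrow the following ideas.

- Unbiased estimation from a spherical cap appears in Bhowmick, Duchi, Freudiger, Kapoor and Rogers (*Protection against reconstruction and its applications in private federated learning*, 2018).
- Quantization through a convex hull appears in Gandikota, Kane, Maity and Mazumdar (*vqSGD*, AISTATS 2021).
- Combining the trace of the Fisher information with the van Trees inequality follows Barnes, Han and Özgür (arXiv:1902.02890).
- The pigeonhole step in Lemma 6 is in the spirit of Spencer (*Six standard deviations suffice*, 1985). The term $\log(R/d)$ parallels the bounds of Carl–Pajor and Gluskin for polytopes with few vertices.

### 1.2 Model

Client $i$ holds $X_i\in S^d$, the closed Euclidean unit ball of $\mathbb R^d$. The goal is to estimate $\bar X=\frac1n\sum_iX_i$.

Client $i$ has unlimited private randomness and shares a seed $U_i$ with the server. The seeds are independent of the data but may depend on one another. Each takes at most $R$ values. Thus $R=1$ means private randomness only, and $R=\infty$ allows unrestricted public randomness.

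Each client sends a binary string $M_i$ computed from $X_i$, $U_i$ and its private randomness. The empty string $\varnothing$ is *silence*. The server computes $\hat X$ from the seeds and $(M_1,\dots,M_n)$.

Let $\Pi(c,R)$ be the set of protocols with $\sum_i\mathbb E|M_i|\le c$ on every input, where $c>0$. The minimax MSE is

$$\mathcal E(c,R)=\inf_{\pi\in\Pi(c,R)}\ \sup_{X_1,\dots,X_n\in S^d}\mathbb E\|\hat X-\bar X\|^2 .$$

Logarithms are natural unless marked. Throughout,

$$K=\min\Big(\frac nc,\frac Rd\Big),\qquad D=\log(2+K),\qquad \varphi(x)=1-e^{-2x/d},\qquad g=\varphi(D).$$

The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. Hence, for $x\ge0$ and $a\ge1$,

$$\varphi(ax)\le a\varphi(x),\qquad \frac{2x}{d+2x}\le\varphi(x)\le\min\Big(1,\frac{2x}d\Big).\tag{1}$$

In particular, $1/g=\Theta(1+d/D)$.

### 1.3 Results and Discussion

#### 1.3.1 Algorithms

**Threshold sampling.** A client speaks only if its vector lies in a random spherical cap. Every speaker sends the same single bit, so the server learns only the set of speakers.

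**Threshold sampling with short seeds.** The seed selects one of about $Kd$ fixed directions. Probabilities chosen by linear programming keep the estimate exactly unbiased on every input.

#### 1.3.2 Minimax MSE

**Theorem 1.** *There is a universal $t\in(0,1)$ such that, for all $d\ge1$, $1\le R\le\infty$, $n\ge1/t$ and $0<c\le ndt$,*

$$\mathcal E(c,R)=\Theta\Big(\min\Big(1,\frac1{cg}\Big)\Big)=\Theta\Big(\min\Big(1,\ \frac1c+\frac d{c\log(2+K)}\Big)\Big),$$

*with universal implied constants.*

**Theorem 2.** *Along any sequence of parameters with $d\to\infty$, $K\to\infty$ and $cg\to\infty$,*

$$\mathcal E(c,R)=\frac{1+o(1)}{c\,\big(1-(2+K)^{-2/d}\big)} .$$

If also $\log K=o(d)$, the right side is asymptotic to $d/(2c\log K)$.

With public randomness, $c\ge d\to\infty$ and $n/c\to\infty$, the minimax MSE is $o(d/c)$. So Theorem 1 of SKMY fails if silence is free and may depend on the data. It is correct if participation is independent of the data, as Theorem 5 confirms.

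Sections 2–4 prove the upper bounds and Section 5 the lower bounds. Section 6 gives three conditions that restore the $d/c$ law. Section 7 discusses limitations, and Section 8 proves Lemma 7.

## 2. Threshold Sampling

Let $V$ be uniform on the unit sphere and let $e$ be a unit vector. For $h\in(0,1)$, put

$$\sigma(h)=\Pr(\langle V,e\rangle\ge h),\qquad \mu=\mathbb E[\langle V,e\rangle\mid\langle V,e\rangle\ge h]\ge h .$$

Assume $\sigma(h)\ge c/n$. The seeds are independent copies $V_i$ of $V$. If $\langle V_i,X_i\rangle\ge h\|X_i\|$, client $i$ sends one bit with probability $c\|X_i\|/(n\sigma(h))$. Otherwise it is silent. With $T$ the set of speakers, the server outputs

$$\hat X=\frac1{c\mu}\sum_{i\in T}V_i .$$

**Lemma 1.** *This protocol is unbiased, costs at most $c$, and has MSE at most $1/(ch^2)$.*

*Proof.* We have $\Pr(i\in T)=c\|X_i\|/n\le c/n$. By rotational symmetry, $\mathbb E[V_i\mathbf 1_{i\in T}]=(c\mu/n)X_i$. The summands are independent, so the MSE is at most $(c\mu)^{-2}\sum_i\Pr(i\in T)\le1/(ch^2)$. End proof.

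The next lemma says how high the threshold can be.

**Lemma 2.** *For every $\beta>1$ there is $\eta_\beta>0$ such that, for all $d\ge1$ and $x>0$,*

$$\sigma\big(\sqrt{\varphi(x)}\big)\ge\eta_\beta e^{-\beta x}.$$

*Proof.* Let $Z=(Z_1,Z')$ be standard Gaussian in $\mathbb R\times\mathbb R^{d-1}$. Set

$$\eta_\beta=\inf_{y\ge0}e^{\beta y^2/2}\Pr(Z_1\ge y)>0 .$$

Put $h^2=\varphi(x)$ and $s=h^2/(1-h^2)$, so that $1+s=e^{2x/d}$. Taking $V=Z/\|Z\|$ gives

$$\sigma(h)=\Pr(Z_1\ge\sqrt s\,\|Z'\|)\ge\eta_\beta\,\mathbb Ee^{-\beta s\|Z'\|^2/2}=\eta_\beta(1+\beta s)^{-(d-1)/2}.$$

Since $1+\beta s\le(1+s)^\beta$, this is at least $\eta_\beta e^{-\beta x}$. End proof.

## 3. Threshold Sampling with Short Seeds

We now replace the sphere by finitely many directions.

**Lemma 3.** *Let $K\ge1$, let $N$ be an integer in $[Kd,2Kd]$, and put $p=24\log(4eK)/K$. If $\sigma(h)\ge2p$, there are unit vectors $v_1,\dots,v_N$ such that every unit vector $y$ satisfies $\langle v_u,y\rangle\ge h$ for at least $pN$ indices $u$.*

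*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis together with Sauer's lemma. See Boucheron, Bousquet and Lugosi, *Theory of classification: a survey of some recent advances*, 2005, Section 5.1. For a class of sets of VC dimension at most $k\le2N$, and the empirical measure $P_N$ of $N$ independent samples from $P$, it states that

$$\Pr\Big(\exists B:\ P(B)-P_N(B)>\epsilon\sqrt{P(B)}\Big)\le4(2eN/k)^ke^{-N\epsilon^2/4}.$$

Apply it to half-spaces, with $k=d+1$, $P$ uniform on the sphere, and $\epsilon^2=p/2$. The right side is at most $4(4eK)^{2d}(4eK)^{-3d}<1$. So for some sample, every cap $B=\{v:\langle v,y\rangle\ge h\}$ satisfies

$$P_N(B)\ge\sigma(h)-\sqrt{p\,\sigma(h)/2}\ge\sigma(h)/2\ge p .$$

End proof.

**Lemma 4.** *For these vectors and every $x\in S^d$, there is $\alpha(x)\in[0,1]^N$ with*

$$\frac1N\sum_u\alpha_u(x)\le p,\qquad\frac1N\sum_u\alpha_u(x)v_u=ph\,x .$$

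*Proof.* The vectors $\frac1N\sum_u\alpha_uv_u$, with $\alpha\in[0,1]^N$ and $\sum_u\alpha_u\le pN$, form a compact convex set. Given a unit vector $y$, spread total weight $pN$ evenly over the indices with $\langle v_u,y\rangle\ge h$. By Lemma 3 each weight is at most one, and the resulting vector has inner product at least $ph$ with $y$. The support function of the set is thus at least $ph$ in every direction. The set therefore contains the ball of radius $ph$. End proof.

**Theorem 3.** *For every $\beta>1$ there is $K_\beta$, depending only on $\beta$, such that $K\ge K_\beta$ implies*

$$\mathcal E(c,R)\le\frac{\beta^2}{cg}.$$

*The bound is attained by an unbiased protocol whose nonempty messages are single bits.*

*Proof.* Take $N=\lceil Kd\rceil\le R$, take $p$ as in Lemma 3, and set $h^2=\varphi(D/\beta^2)$. By (1), $h^2\ge g/\beta^2$. By Lemma 2,

$$\sigma(h)\ge\eta_\beta(2+K)^{-1/\beta},$$

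which exceeds $2p$ once $K$ is large in terms of $\beta$. So Lemmas 3 and 4 apply.

Let the seeds be pairwise independent and uniform on $\{1,\dots,N\}$. Client $i$ sends one bit with probability $\frac c{np}\alpha_{U_i}(X_i)$. This is a valid probability because $p\ge1/K\ge c/n$. The server outputs

$$\hat X=\frac1{ch}\sum_{i\in T}v_{U_i}.$$

Lemma 4 gives $\Pr(i\in T)\le c/n$ and $\mathbb E[v_{U_i}\mathbf 1_{i\in T}]=(ch/n)X_i$. The protocol is therefore unbiased and costs at most $c$. The summands are pairwise independent, so its MSE is at most $1/(ch^2)$. End proof.

**Corollary 1.** *If $c\ge1$ and $n/c\ge K_\beta$, one public seed of at most $2\log_2(nd)+4$ bits attains the bound of Theorem 3 for $R=\infty$.*

*Proof.* Use the same protocol with $K=n/c$ and with $N$ a power of two in $[Kd,2Kd]$. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(n,N)$ elements, so that $|\mathbb F|\le4nd$. Publish uniform independent $A,B\in\mathbb F$. Assign distinct field elements $z_i$ to the clients, and let $U_i$ be the first $\log_2N$ bits of $A+Bz_i$. These seeds are uniform and pairwise independent. End proof.

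## 4. Communication–MSE Trade-off

When $K$ is bounded, the method of SKMY suffices. We include a simple version that needs no real-valued header.

**Lemma 5.** *If $c\le3nd$, then $\mathcal E(c,1)\le4d/c$.*

*Proof.* Round each coordinate of $\sqrt d\,X_i$ to a neighboring integer without bias, obtaining $Q_i$. Encode an integer $q$ by a sign bit, $|q|$ ones and a zero. The expected length is at most $2d+\sqrt d\,\|X_i\|_1\le3d$, and $\mathbb E\|Q_i\|^2\le5d/4$.

Each client transmits independently with probability $\rho=c/(3nd)$. The server outputs $\sum_{i\in T}Q_i/(n\rho\sqrt d)$. This is unbiased, with MSE at most $5/(4n\rho)\le4d/c$. End proof.

The upper bound in Theorem 1 now follows. If $K\ge K_2$, use Theorem 3 with $\beta=2$. If $K<K_2$, then $g=O(1/d)$ and Lemma 5 applies. The estimate $\hat X=0$ gives the bound $1$.

Letting $\beta\downarrow1$ in Theorem 3 gives the upper bound in Theorem 2.

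## 5. Lower Bounds

Fix a protocol in $\Pi(c,R)$ and a number $\delta\in(0,1/10]$. Put

$$L=4(1+K)/\delta^2 .$$

Let $Z$ be standard Gaussian in $\mathbb R^d$. Write

$$w(A)=\mathbb E\sup_{x\in A}\langle x,Z\rangle,\qquad\kappa=\mathbb E\|Z\|/\sqrt d .$$

Then $\kappa\ge\sqrt{2/\pi}$, and $\kappa\to1$ as $d\to\infty$.

One prior shared by all protocols would not detect the effect of a short seed. We instead adapt each client's inputs to its encoder. The next lemma finds a set that is almost as wide as the sphere, on which all the client's probabilities of speaking lie under one small envelope.

**Lemma 6.** *There are finite nonempty sets $A_i$ of unit vectors and nonnegative functions $b_i$ such that:*

- *(a) $w(A_i)\ge(\kappa-2\delta)\sqrt d$;*
- *(b) $\Pr(M_i\ne\varnothing\mid X_i=x,U_i)\le b_i(U_i)$ almost surely, for every $x\in A_i$;*
- *(c) $\sum_i\mathbb Eb_i(U_i)\le cL$.*

*Proof.* If $K=n/c$, take $b_i=1$ and let $A_i$ be a fine net of the sphere.

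Otherwise $R$ is finite and $K=R/d$. Let $c_i=\sup_x\mathbb E[|M_i|\mid X_i=x]$. The inputs of different clients can be chosen separately, so $\sum_ic_i\le c$. If $c_i=0$, take $b_i=0$ and a fine net. Now fix a client with $c_i>0$.

Put $J=\max(1,\lfloor\delta^2d\rfloor)\ge\delta^2d/2$. Divide the support of $U_i$ into $J$ groups, possibly empty, of size at most $\lceil R/J\rceil$. Define

$$a_j(x)=\Pr(M_i\ne\varnothing,\ U_i\in\text{group }j\mid X_i=x).$$

A nonempty message has at least one bit, so $\sum_ja_j(x)\le c_i$.

We partition the sphere into at most $4^{\delta^2d}$ cells. On each cell we will have $a_j(x)\le q_j$, for constants $q_j$ with $\sum_jq_j\le2c_i$.

- If $J=1$, use one cell and $q_1=c_i$.
- If $J\ge2$, classify $x$ by the integers $k_j=\lfloor Ja_j(x)/c_i\rfloor$. They are nonnegative and sum to at most $J$, so there are at most $\binom{2J}J\le4^{\delta^2d}$ cells. Take $q_j=(k_j+1)c_i/J$.

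For a nonempty cell $C$, the function $f_C(z)=\sup_{x\in C}\langle x,z\rangle$ is 1-Lipschitz. Gaussian concentration gives $\mathbb Ee^{y(f_C(Z)-w(C))}\le e^{y^2/2}$ for all $y>0$. Since $\|Z\|=\max_Cf_C(Z)$, the usual maximal inequality yields

$$\kappa\sqrt d\le\max_Cw(C)+\sqrt{2\delta^2d\log4}.$$

As $\sqrt{2\log4}<2$, some finite subset $A_i$ of the widest cell satisfies (a).

Using the constants of that cell, set $b_i(u)=q_j/\Pr(U_i=u)$ for $u$ in group $j$. Then (b) holds. Finally,

$$\mathbb Eb_i(U_i)\le2c_i\lceil R/J\rceil\le2c_i(1+2K/\delta^2)\le c_iL .$$

Summing over clients gives (c). End proof.

**The hard distribution.** Draw $\theta\in[-\delta,\delta]^d$ with density

$$\lambda(\theta)=\prod_{j=1}^d\delta^{-1}\cos^2\frac{\pi\theta_j}{2\delta}.$$

Then $\|\theta\|\le\delta\sqrt d$ and $\mathbb E\|\nabla\log\lambda\|^2=\pi^2d/\delta^2$.

Let $x_i(y)$ maximize $\langle x,y\rangle$ over $A_i$, with ties broken by a fixed order. Give client $i$ the input

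$$X_i=x_i(\theta+Z_i),$$

where the $Z_i$ are independent copies of $Z$. The map $x_i$ is constant on open rays from the origin.

The input takes finitely many values, and their probabilities are smooth in $\theta$. This justifies the differentiations below.

**Lemma 7.** *Let $\|\theta\|\le\delta\sqrt d$. Let $f:\mathbb R^d\to[0,b]$ be measurable and constant on open rays from the origin. Suppose $P=\mathbb Ef(\theta+Z)>0$, and put*

$$s=\frac{\mathbb E[Zf(\theta+Z)]}P,\qquad\Delta=\log\frac bP .$$

*Then $\|s\|^2\le2\Delta$ and $\|s\|^2\le(1+2\delta)^2d\,\varphi(\Delta)$.*

The proof is in Section 8. We use the lemma to bound the information in all the messages together.

**Lemma 8.** *For every $\theta\in[-\delta,\delta]^d$, the trace $I(\theta)$ of the Fisher information in the seeds and messages satisfies*

$$I(\theta)\le2c+(1+2\delta)^2dc\,\varphi(\log(4eL)).$$

*Proof.* Let $P_i(m)=\Pr(M_i=m\mid\theta,U_i)$. When $P_i(m)>0$, let $s_i(m)=\nabla_\theta\log P_i(m)$. Given $\theta$ and the seeds, the messages are independent. Hence

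$$I(\theta)=\sum_i\mathbb E\sum_mP_i(m)\|s_i(m)\|^2,$$

where the expectation is over the seeds. The vector $s_i(m)$ is the vector $s$ of Lemma 7 for

$$f(y)=\Pr(M_i=m\mid X_i=x_i(y),U_i).$$

For silence, take $b=1$. Then

$$P_i(\varnothing)\|s_i(\varnothing)\|^2\le2P_i(\varnothing)\log\frac1{P_i(\varnothing)}\le2(1-P_i(\varnothing)).$$

The expected number of speakers is at most $c$, so these terms total at most $2c$.

For $m\ne\varnothing$, Lemma 6(b) allows $b=b_i(U_i)$. Write $\Delta_i(m)=\log(b_i(U_i)/P_i(m))$ and $Q_i(m)=b_i(U_i)4^{-|m|}/L$. Using $\log x\le x$, $|m|\ge1$ and $L\ge1$,

$$P_i(m)\Delta_i(m)=P_i(m)\log\frac{Q_i(m)}{P_i(m)}+P_i(m)\log(4^{|m|}L)\le Q_i(m)+P_i(m)|m|\log(4L).$$

Since $\sum_{m\ne\varnothing}4^{-|m|}=1$, Lemma 6(c) and the cost constraint give

$$\sum_i\mathbb E\sum_{m\ne\varnothing}P_i(m)\Delta_i(m)\le c\log(4eL).$$

The weights $P_i(m)/c$, taken over clients, seeds and nonempty messages, have total mass at most one. Place the remaining mass at $\Delta=0$ and apply Jensen's inequality:

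$$\sum_i\mathbb E\sum_{m\ne\varnothing}P_i(m)\varphi(\Delta_i(m))\le c\,\varphi(\log(4eL)).$$

The second bound of Lemma 7 completes the proof. End proof.

**Theorem 4.** *For all $n,d,c,R$ and all $\delta\in(0,1/10]$,*

$$\sqrt{\mathcal E(c,R)}\ge\frac{\kappa-4\delta}{\sqrt{\Gamma cg+\pi^2/\delta^2}}-\frac1{\sqrt n},$$

*where*

$$\Gamma=(1+2\delta)^2\Big(1+\frac{\log(16e/\delta^2)}D\Big)+\frac1D+\frac2d .$$

*Proof.* We may assume $\hat X\in S^d$, since projecting onto the ball does not increase the error. Let $\psi(\theta)=\mathbb E[\bar X\mid\theta]$. Differentiating the Gaussian density gives

$$\operatorname{div}\psi(\theta)=\frac1n\sum_i\mathbb E\langle x_i(\theta+Z),Z\rangle .$$

By the definition of $x_i$,

$$\langle x_i(\theta+Z),Z\rangle\ge\max_{x\in A_i}\langle x,\theta+Z\rangle-\|\theta\|\ge\max_{x\in A_i}\langle x,Z\rangle-2\|\theta\| .$$

Lemma 6(a) therefore gives $\operatorname{div}\psi\ge(\kappa-4\delta)\sqrt d>0$.

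Next we apply the van Trees argument, in the form of Gill and Levit (*Bernoulli*, 1995). Let

$$G=\nabla\log\lambda(\theta)+\sum_is_i(M_i).$$

The density $\lambda$ vanishes on the boundary of the cube. Integration by parts in $\theta$ gives

$$\mathbb E\langle\hat X-\psi(\theta),G\rangle=\mathbb E\operatorname{div}\psi(\theta).$$

The message scores have mean zero given $\theta$, so $\mathbb E\|G\|^2=\pi^2d/\delta^2+\mathbb EI(\theta)$. By Cauchy–Schwarz and Lemma 8,

$$\mathbb E\|\hat X-\psi(\theta)\|^2\ge\frac{(\kappa-4\delta)^2}{(1+2\delta)^2c\,\varphi(\log(4eL))+2c/d+\pi^2/\delta^2}.$$

Now $\log(4eL)\le D+\log(16e/\delta^2)$. Also, (1) gives $2/d\le(1/D+2/d)g$. Using (1) once more, the denominator is at most $\Gamma cg+\pi^2/\delta^2$.

Given $\theta$, the $X_i$ are independent unit vectors, so $\mathbb E\|\bar X-\psi(\theta)\|^2\le1/n$. The triangle inequality in $L^2$ now bounds the average error under the hard distribution. The worst-case error is at least as large. End proof.

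*Proof of the lower bound in Theorem 1.* Take $\delta=1/10$. Since $D\ge\log2$, the constant $\Gamma$ is bounded. Thus, for a universal $a>0$,

$$\sqrt{\mathcal E(c,R)}\ge a\min(1,(cg)^{-1/2})-n^{-1/2}.$$

The function $y\log(2+1/y)$ is increasing. Since $K\le n/c$ and $c/n\le td$,

$$\frac{cg}n\le\frac{2c}{nd}\log\Big(2+\frac nc\Big)\le2t\log\Big(2+\frac1t\Big).$$

Also $1/n\le t$. For small enough $t$, the subtracted term is at most half of the first term. End proof.

*Proof of the lower bound in Theorem 2.* Fix $\delta$. Along the sequence, $\kappa\to1$, $\Gamma\to(1+2\delta)^2$ and $cg/n\le1/K\to0$. Theorem 4 gives

$$\liminf cg\,\mathcal E(c,R)\ge\frac{(1-4\delta)^2}{(1+2\delta)^2}.$$

Let $\delta\downarrow0$. End proof.

## 6. Conditions That Restore the $d/c$ Law

The improvement needs three resources, and removing any one of them removes it.

**Theorem 5.** *For a sufficiently small universal $t>0$, let $n\ge1/t$ and $0<c\le ndt$. The minimax MSE is $\Theta(\min(1,d/c))$ under each of the following restrictions separately.*

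1. *Short seeds: $R\le d$.*
2. *Blind participation: seeds are unrestricted, but $\Pr(M_i\ne\varnothing\mid X_i,U_i)$ does not depend on $X_i$.*
3. *Anonymous messages: seeds are unrestricted, but the server sees only the seeds and the multiset of nonempty messages.*

*Proof.* Take $t$ as in the proof of Theorem 1. The protocol of Lemma 5 and the zero estimator satisfy all three restrictions, which gives the upper bounds.

Case 1 is Theorem 1 with $K\le1$.

In case 2, let $b_i(U_i)$ be the probability of speaking and let $A_i$ be a fine net. Then $\sum_i\mathbb Eb_i(U_i)\le c$, so the conclusions of Lemma 6 hold with $K$ replaced by $0$. The rest of Section 5 applies with that replacement.

In case 3, monotonicity in $c$ lets us assume $c\ge1$. Put $n'=\lceil2c/t\rceil\le3c/t$. If $n\le n'$, then $K\le3/t$ and Theorem 1 applies directly.

Otherwise, form $n'$ groups of $k=\lfloor n/n'\rfloor$ clients, and give all members of a group the same vector. Give the remaining clients the vector zero. The server can simulate their messages.

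Treat each group as one client that concatenates its members' nonempty messages. After each bit it inserts a flag saying whether that message has ended. The total cost is at most $2c$, and the server recovers the original multiset.

The original mean is $kn'/n\ge1/2$ times the mean of the $n'$ group vectors. Rescaling therefore gives an $n'$-client protocol with at most four times the original MSE. Averaging over the server's simulation does not increase this error.

The new parameters satisfy $n'\ge1/t$, $2c\le n'dt$ and $K\le3/(2t)$. Theorem 1 gives the lower bound. End proof.

## 7. Practical Considerations

The gain requires many more clients than transmitted bits. It is therefore relevant to large populations with vectors of moderate dimension. The sender's identity must also be free, as with a dedicated link or time slot. If addresses must be included in the charged message, the anonymous case of Theorem 5 applies.

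Seed length matters in a way that the $d/c$ law does not reveal. With the 32-bit seed mentioned by SKMY and $d=2^{20}$, we have $K\le2^{12}$ however many clients are available.

Threshold sampling needs one inner product per client. The short-seed version uses a linear program with about $Kd$ variables, and its directions come from a probabilistic construction.

Two questions remain open. We do not determine the leading constant when $K$ is bounded. Also, Theorems 1 and 2 limit the seed seen by each client, and their upper bounds use pairwise independent seeds. For one common seed, we have shown that $\log_2d$ bits give at most a constant-factor gain and that $2\log_2(nd)+4$ bits give the full gain when $c\ge1$. The exact dependence between these lengths is not settled here.

## 8. Proof of Lemma 7

Let $\nu$ be the law of $Z$ reweighted by $f(\theta+Z)/P$. Its mean is $s$. Its density relative to the standard Gaussian is at most $b/P$, so its relative entropy is at most $\Delta$.

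Put $\tau=\mathbb E_\nu\|Z\|^2/d$. The covariance of $\nu$ has trace $d\tau-\|s\|^2$. Among laws with that trace, an isotropic Gaussian has the largest differential entropy. Consequently,

$$\Delta\ge\frac d2\Big(\tau-1-\log\Big(\tau-\frac{\|s\|^2}d\Big)\Big),$$

or equivalently

$$\tau-\frac{\|s\|^2}d\ge e^{\tau-1-2\Delta/d}.\tag{2}$$

Applying $e^y\ge1+y$ to the whole exponent in (2) gives $\|s\|^2\le2\Delta$. Applying only $e^{\tau-1}\ge\tau$ gives

$$\|s\|^2\le d\tau\,\varphi(\Delta).$$

It remains to show that $\tau\le(1+2\delta)^2$. Write $\theta+Z=rv$, with $r>0$ and $\|v\|=1$. Since $f$ is constant on rays, reweighting does not change the conditional law of $r$ given $v$. That law has density proportional to

$$r^{d-1}e^{-r^2/2+r\langle\theta,v\rangle}.$$

Integration by parts gives

$$\mathbb E[r^2\mid v]=d+\langle\theta,v\rangle\,\mathbb E[r\mid v].$$

Thus $\rho=\mathbb E[r^2\mid v]^{1/2}$ satisfies $\rho^2\le d+\|\theta\|\rho$, and so $\rho\le\sqrt d+\|\theta\|$. Averaging over $v$ under $\nu$ and applying Minkowski's inequality,

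$$\sqrt{d\tau}\le\sqrt d+2\|\theta\|\le(1+2\delta)\sqrt d .$$

End proof.
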